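# 1 Strongly Polynomial Learning for Structured Output Spaces

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

A structured predictor scores the parts of an output, such as the transitions of a label sequence or the rules of a parse tree, and calls a combinatorial algorithm to assemble the best whole. A basic question is whether the ability to predict in this way implies the ability to learn. Altun, Hofmann and Tsochantaridis (2007), following Tsochantaridis et al. (2005), gave an answer for support vector machines. Their cutting-plane algorithm needs a number of constraints that does not depend on the number of outputs, and the average slack of its solution bounds the empirical cost.

That answer comes with two conditions. First, the bound on the number of constraints grows polynomially with the radius of the features and the regularization constant $C$. The required $C$ grows without limit as the margin shrinks, even with two features. Later methods improve the polynomial (Joachims et al., 2009; Lacoste-Julien et al., 2013), and the ellipsoid method replaces it by a polynomial in the bit length of the data (Grötschel et al., 1988). None of them bounds the work by the dimensions of the problem alone, as the Viterbi and CKY algorithms do for prediction. Second, SVM training maximizes a combination of score and cost, which can be much more expensive than prediction (Choi et al., 2016; Bauer and Nakajima, 2019).

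This paper removes both conditions. Given $n$ examples with $d$ features and $m$ parts, we construct a predictor $h$ with

$$\text{empirical cost of } h\;\le\;\inf_{\mathbf w\in\mathbb R^d}\big(\text{average SVM slack of }\mathbf w\big)+\epsilon .$$

This holds for slack rescaling and for margin rescaling, with no restriction on the norm of $\mathbf w$. The algorithm is deterministic and *strongly polynomial*: its number of arithmetic operations does not depend on the margin, the radius or the bit length of the features. It only runs ordinary inference and evaluates the cost of the results. The predictor needs one inference call per input, and it generalizes from polynomially many examples under every distribution.

The closest earlier result is the strongly polynomial learner of Diakonikolas, Tzamos and Kane (2023) for halfspaces, on separable data or under Massart noise. Dadush and Ramachandran (2024) made its main subroutine deterministic. Pairwise comparisons extend the separable case to several classes, but at a cost polynomial in their number, which here can be $2^m$. To our knowledge, the comparison with the optimal slack is new even for two classes.

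Like those learners, and like Blum et al. (1998), we repeatedly change coordinates so that some examples carry a strong signal. With two classes a strong signal determines the label. With structured outputs it does not, since exponentially many outputs may remain nearly tied. We instead round the signal to an integer vector that determines a *face* containing the label, in the manner of Tardos (1986) and Frank and Tardos (1987). Non-separable data are handled by a dichotomy. Either a direction exists along which such pruning is safe, or its absence bounds the norm of every competitive weight vector.

The predictor is a cascade of linear rules. Requiring a single linear rule would run into Smale's ninth problem (Section 1.6). The results concern finite-dimensional feature maps, and the polynomials are too large for us to claim practical speed.

## 1.2 A Framework for Learning from an Inference Oracle

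Every input $\mathbf x$ comes with a nonempty set of outputs $\mathcal Y(\mathbf x)\subseteq\{0,1\}^m$ and a matrix $A(\mathbf x)\in\mathbb Q^{d\times m}$ whose columns are the features of the parts. The joint feature map is

$$\Psi(\mathbf x,\mathbf y)=A(\mathbf x)\,\mathbf y .$$

An *inference oracle* takes $\mathbf x$ and arbitrary part scores $\mathbf c\in\mathbb Q^m$, and returns some maximizer of $\langle\mathbf c,\mathbf y\rangle$ over $\mathcal Y(\mathbf x)$.

This covers the three applications of Altun et al. (2007). In hierarchical classification the parts can be the classes. In label sequence learning they are the labels and label pairs at each position, and the oracle is the Viterbi algorithm. In parsing they are grammar rules anchored at spans, and the oracle is CKY. Matchings and dependency trees are further examples. Inputs with fewer than $m$ parts are padded with zeros.

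The cost $\triangle(\mathbf y,\mathbf y')\in[0,1]$ satisfies $\triangle(\mathbf y,\mathbf y)=0$ and need not decompose over parts. To treat both SVM formulations together, let $\rho(\mathbf y,\mathbf y')\in[0,1]$ satisfy $\rho(\mathbf y,\mathbf y')\ge\rho_0>0$ for $\mathbf y'\ne\mathbf y$. Both functions are rational-valued. The slack of $\mathbf w$ on an example is

$$\xi(\mathbf w;\mathbf x,\mathbf y)=\max_{\mathbf y'\in\mathcal Y(\mathbf x)}\Big[\triangle(\mathbf y,\mathbf y')+\rho(\mathbf y,\mathbf y')\,\langle\mathbf w,A(\mathbf x)(\mathbf y'-\mathbf y)\rangle\Big]\;\ge\;0. \tag{1.1}$$

Margin rescaling is the case $\rho=1$, and it allows every cost. Slack rescaling is the case $\rho=\triangle$, and it requires distinct outputs to have positive cost. For the normalized Hamming cost on sequences of length $l$, for example, $\rho_0=1/l$.

Given a sample $(\mathbf x_i,\mathbf y_i)_{i=1}^n$ with $\mathbf y_i\in\mathcal Y(\mathbf x_i)$, we write $\xi_i(\mathbf w)=\xi(\mathbf w;\mathbf x_i,\mathbf y_i)$. We may take $\rho_0$ and the accuracy $\epsilon\in(0,1)$ to be powers of two.

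An *operation* is an addition, subtraction, multiplication, division or comparison, an oracle call, or an evaluation of $\triangle$ or $\rho$. A procedure is *strongly polynomial* if it uses $\mathrm{poly}(n,d,m,\log\frac1{\epsilon\rho_0})$ operations and all its numbers have bit length polynomial in that of the input. Gaussian elimination is such a procedure (Grötschel et al., 1988, Section 1.4).

For a matrix $G$, we write $\|G\|$ for the sum of the absolute values of its entries. Thus $\|G\mathbf e\|_1\le\|G\|$ for $\mathbf e\in\{-1,0,1\}^m$.

## 1.3 A Cascade Formulation

Our predictors narrow down the set of outputs in stages, as do the structured prediction cascades of Weiss and Taskar (2010). The surviving set is described by a short list of integer vectors.

### 1.3.1 Faces and residual features

Let $B=(\mathbf b_1,\dots,\mathbf b_r)$ be linearly independent vectors in $\mathbb Z^m$. The *face* $\mathcal F_{\mathbf x}(B)$ consists of the outputs in $\mathcal Y(\mathbf x)$ for which $(\langle\mathbf b_1,\mathbf y\rangle,\dots,\langle\mathbf b_r,\mathbf y\rangle)$ is lexicographically largest. The empty list gives $\mathcal Y(\mathbf x)$.

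Let $\Pi_B$ be the orthogonal projection onto $\mathrm{span}(B)^\perp$, and call $M=A(\mathbf x)\Pi_B$ the *residual matrix*. The difference of two outputs in the face is orthogonal to $B$, so

$$A(\mathbf x)(\mathbf y'-\mathbf y)=M(\mathbf y'-\mathbf y)\qquad\text{for }\mathbf y,\mathbf y'\in\mathcal F_{\mathbf x}(B). \tag{1.2}$$

We write $\mathrm{best}_{\mathbf x}(B,\mathbf c)$ for the lexicographically largest maximizer of $\langle\mathbf c,\mathbf y\rangle$ over this face.

**Proposition 1** *The output $\mathrm{best}_{\mathbf x}(B,\mathbf c)$ can be computed in strongly polynomial time with one oracle call. If $B$ has bit length $\mathrm{poly}(m)$, so do the scores passed to the oracle.*

**Proof** The algorithm of Frank and Tardos (1987) computes, in strongly polynomial time, an integer vector $\bar{\mathbf c}$ of bit length $\mathrm{poly}(m)$ such that $\langle\bar{\mathbf c},\mathbf e\rangle$ and $\langle\mathbf c,\mathbf e\rangle$ have the same sign for all $\mathbf e\in\{-1,0,1\}^m$. Let $\mathbf v_1,\mathbf v_2,\dots$ list the members of $B$, then $\bar{\mathbf c}$, then the $m$ unit vectors. Put $\Lambda=1+\max_j\|\mathbf v_j\|_1$ and call the oracle on $\sum_j\Lambda^{-j}\mathbf v_j$. A difference of at least one in $\langle\mathbf v_j,\mathbf y\rangle$ outweighs all later terms. ■

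### 1.3.2 Rounding a score vector

Put $Q=2^{m^2}(8m)^m$. For $\mathbf c\ne0$ we define $\mathrm{round}(\mathbf c)$ in two steps. First, round the entries of $\hat{\mathbf c}=\mathbf c/\|\mathbf c\|_\infty$ down to multiples of $1/(8mQ)$, by bisection, to obtain $\tilde{\mathbf c}$. Second, find an integer $1\le q\le Q$ and a vector $\mathbf b\in\mathbb Z^m$ with $\|q\tilde{\mathbf c}-\mathbf b\|_\infty\le1/(8m)$. Lenstra et al. (1982, Proposition 1.39) do this in time polynomial in the bit length of $\tilde{\mathbf c}$, which is $\mathrm{poly}(m)$.

We set $\mathrm{round}(\mathbf c)=\mathbf b$. This vector depends on $\mathbf c$ only through $\tilde{\mathbf c}$.

**Proposition 2** *Let $\mathbf b=\mathrm{round}(\mathbf c)$. Then $\langle\mathbf b,\mathbf c\rangle>0$. Moreover, every $\mathbf e\in\{-1,0,1\}^m$ with $\langle\mathbf c,\mathbf e\rangle\le\|\mathbf c\|_\infty/(2Q)$ satisfies $\langle\mathbf b,\mathbf e\rangle\le0$.*

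**Proof** We have $\|q\hat{\mathbf c}-\mathbf b\|_\infty\le1/(4m)$. Hence $\langle\mathbf b,\hat{\mathbf c}\rangle\ge q\|\hat{\mathbf c}\|_2^2-\frac14>0$. Also $\langle\mathbf b,\mathbf e\rangle\le\frac q{2Q}+\frac14<1$, and the left side is an integer. ■

An output that is nearly optimal for $\mathbf c$ is therefore exactly optimal for $\mathbf b$.

### 1.3.3 Cascades

Fix the constants

$$\kappa=8^dnm,\qquad\gamma=\kappa^{-2},\qquad\delta=\gamma/(2Q). \tag{1.3}$$

A *stage* is a tuple $(W,T,\theta,\mathbf p,\mathbf u)$. Here $W\subseteq\mathbb R^d$ is a subspace of dimension $k\ge1$, the map $T:W\to\mathbb R^k$ is a linear bijection, $\theta\ge0$, and $\mathbf p,\mathbf u\in\mathbb R^k$.

A stage acts on an input $\mathbf x$ with current list $B$ and residual matrix $M$. If some column of $M$ lies outside $W$, it does nothing. Otherwise it forms $G=TM$ and proceeds as follows.

1. If $\|G\|\le\theta$, it *finishes* the input with the prediction $\mathrm{best}_{\mathbf x}(B,G^\top\mathbf u)$.
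2. If $\|G\|>\theta$ and $\|G^\top\mathbf p\|_\infty\ge\gamma\|G\|$, it *prunes* the input by appending $\mathrm{round}(G^\top\mathbf p)$ to $B$.
3. In the remaining case it does nothing.

A *cascade* is a sequence of stages, applied in order from the empty list until the input is finished. An input that is never finished receives $\mathrm{best}_{\mathbf x}(B,0)$.

The vector $G^\top\mathbf p$ is orthogonal to $B$, while its rounding has positive inner product with it. Each pruning therefore keeps the list linearly independent, and no input is pruned more than $m$ times. Only the final prediction calls the oracle.

## 1.4 Training Algorithm

Algorithm 1.1 builds one stage at a time. It keeps a list $B_i$ for each unfinished example, and it maintains the invariant

$$\mathbf y_i\in\mathcal F_i:=\mathcal F_{\mathbf x_i}(B_i). \tag{1.4}$$

**Algorithm 1.1** Cost-sensitive cascade training.

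```
1: input: (x_1, y_1), ..., (x_n, y_n), ε
2: I ← {1, ..., n};  B_i ← empty list for all i
3: while I is not empty do
4:    M_i ← residual matrix of x_i, for i in I
5:    (W, T) ← coordinates balancing the nonzero M_i   (Proposition 4)
6:    (θ, p) ← threshold and safe direction            (Proposition 5)
7:    u ← finishing weights                            (Proposition 6)
8:    append the stage (W, T, θ, p, u) to the cascade
9:    apply it to each x_i, i in I; remove finished examples from I
10: end while
```

If all $M_i$ vanish, step 5 takes $W=\mathbb R^d$ and the identity map. Steps 6 and 7 use cutting planes in the following form.

**Lemma 3** *Let $K$ be the cube $[-1,1]^k$ or its boundary, and let $0<r<1$. There is a procedure that proposes points $\mathbf v_1,\mathbf v_2,\dots\in K$, receives an arbitrary reply $\mathbf g_j\in\mathbb Q^k$ after each, and stops after $\mathrm{poly}(k,\log\frac1r)$ operations. The proposals have bit length $\mathrm{poly}(k,\log\frac1r)$. For every $\mathbf v\in K$ there is a $j$ with*

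$$\langle\mathbf g_j,\mathbf v_j-\mathbf v\rangle\le r\|\mathbf g_j\|_1. \tag{1.5}$$

**Proof** The central-cut ellipsoid method (Grötschel et al., 1988, Theorem 3.2.1), given a cut at every center, produces in polynomial time an ellipsoid of volume at most $(r/4)^k$. This ellipsoid contains all points of the cube that satisfy the cuts.

Cut a center outside the cube by a violated facet, and propose a center inside it. If the reply is zero, stop, since (1.5) holds. Otherwise round $\mathbf g_j/\|\mathbf g_j\|_1$ by bisection to a vector $\tilde{\mathbf g}_j$ within $\ell_1$ distance $r/4$. Keep the points $\mathbf z$ with $\langle\tilde{\mathbf g}_j,\mathbf v_j-\mathbf z\rangle\ge0$. The ellipsoid method thus sees only numbers of length $\mathrm{poly}(k,\log\frac1r)$.

If (1.5) failed for all $j$, every point of the cube within $\ell_\infty$ distance $r/2$ of $\mathbf v$ would satisfy all cuts. These points have volume at least $(r/2)^k$, a contradiction.

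For the boundary, run the procedure on each of the $2k$ facets, restricting replies to the free coordinates. In dimension one bisection replaces the ellipsoid method, and in dimension zero one proposal suffices. ■

### 1.4.1 Balancing the examples

Step 5 finds coordinates in which no direction is weak on almost all examples. This is a coarse version, for matrices, of the transform of Forster (2002). Its proof is given in the appendix.

**Proposition 4** *Given $N\le n$ nonzero matrices $M_i\in\mathbb Q^{d\times m}$, with $N\ge1$, one can compute in strongly polynomial time a subspace $W$ and a linear bijection $T:W\to\mathbb R^k$ with the following property. For every $\mathbf p$ with $\|\mathbf p\|_\infty=1$, at least $N/(4d)$ of the matrices have all their columns in $W$ and satisfy*

$$\|(TM_i)^\top\mathbf p\|_\infty\ge\gamma\,\|TM_i\|.$$

In the next two subsections, $J$ is the set of unfinished examples whose residual columns lie in $W$. For $i\in J$ we write $G_i=TM_i$ and $s_i=\|G_i\|$.

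### 1.4.2 Finding a safe direction

Call $\mathbf p$ *safe* for $i\in J$ if

$$\langle\mathbf p,G_i(\mathbf y-\mathbf y_i)\rangle\le\delta s_i\qquad\text{for all }\mathbf y\in\mathcal F_i. \tag{1.6}$$

One oracle call tests this. On non-separable data there may be no nonzero direction that is safe for all examples. We therefore order the examples by $s_i$ and locate a point at which the search for one breaks down.

**Proposition 5** *One can compute in strongly polynomial time $\theta\ge0$ and $\mathbf p$ with $\|\mathbf p\|_\infty=1$ such that:*

*(a) $\mathbf p$ is safe for every $i\in J$ with $s_i>\theta$;*

*(b) if $\theta>0$, then for every $\mathbf v\in\mathbb R^k$ there are $i\in J$ and $\mathbf y\in\mathcal F_i$ with*

$$\langle\mathbf v,G_i(\mathbf y-\mathbf y_i)\rangle\ge\tfrac12\delta\theta\,\|\mathbf v\|_\infty .$$

**Proof** Let $\sigma_1>\dots>\sigma_t$ be the distinct positive values of $s_i$, and put $\sigma_{t+1}=0$. For $1\le j\le t$, *search $j$* runs Lemma 3 on the boundary of the cube with $r=\delta/2$. If a proposal is safe for all $i$ with $s_i\ge\sigma_j$, the search succeeds and returns it. Otherwise it takes such an $i$ and an output $\mathbf y$ violating (1.6), and replies with

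$$\mathbf g=G_i(\mathbf y-\mathbf y_i)/s_i .$$

This reply has $\|\mathbf g\|_1\le1$, and its inner product with the proposal exceeds $\delta$.

Suppose the search ends without success. By (1.5), every $\mathbf v$ with $\|\mathbf v\|_\infty=1$ has $\langle\mathbf g,\mathbf v\rangle>\delta/2$ for some reply. By homogeneity, (b) holds with $\theta=\sigma_j$.

Declare search $0$ successful, returning the first unit vector, and declare search $t+1$ unsuccessful. Bisection between a successful and an unsuccessful index finds a $j$ such that search $j-1$ succeeds and search $j$ does not. No monotonicity is needed for this. Take $\theta=\sigma_j$, and let $\mathbf p$ be the result of search $j-1$. ■

### 1.4.3 Finishing the small examples

The stage finishes the examples in $S=\{i\in J:s_i\le\theta\}$. Part (b) above shows that a competitive weight vector is not much larger than $1/\theta$ in the current coordinates. Learning on $S$ is therefore a problem of bounded precision.

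The cuts are weighted prediction errors, as in the perceptron of Collins (2002) and the prediction-based updates of Crammer et al. (2006). This is why no loss-augmented inference is needed.

**Proposition 6** *Assume (1.4). One can compute in strongly polynomial time a vector $\mathbf u$ such that every $\mathbf w\in\mathbb R^d$ with $\sum_{i=1}^n\xi_i(\mathbf w)\le n$ satisfies*

$$\sum_{i\in S}\triangle\big(\mathbf y_i,\mathrm{best}_{\mathbf x_i}(B_i,G_i^\top\mathbf u)\big)\le\sum_{i\in S}\xi_i(\mathbf w)+\epsilon .$$

**Proof** Fix such a $\mathbf w$. Define $\mathbf u^*$ by $\langle\mathbf u^*,T\mathbf z\rangle=\langle\mathbf w,\mathbf z\rangle$ for $\mathbf z\in W$. By (1.1), (1.2) and (1.4),

$$\xi_i(\mathbf w)\ge\triangle(\mathbf y_i,\mathbf y)+\rho(\mathbf y_i,\mathbf y)\,\langle\mathbf u^*,G_i(\mathbf y-\mathbf y_i)\rangle\qquad(i\in J,\ \mathbf y\in\mathcal F_i). \tag{1.7}$$

If $\theta=0$, then $G_i=0$ on $S$, and (1.7) proves the claim with $\mathbf u=0$.

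Suppose $\theta>0$. By (1.7), each inner product $\langle\mathbf u^*,G_i(\mathbf y-\mathbf y_i)\rangle$ is at most $n/\rho_0$. Proposition 5(b) gives

$$\|\mathbf u^*\|_\infty\le H:=\frac{2n}{\rho_0\delta\theta}.$$

Run Lemma 3 on the cube with $r=\epsilon\rho_0\delta/(2n^2)$. For a proposal $\mathbf v$, put $\mathbf u=H\mathbf v$ and compute $\hat{\mathbf y}_i=\mathrm{best}_{\mathbf x_i}(B_i,G_i^\top\mathbf u)$ for $i\in S$. Record their total cost, and reply with

$$\mathbf g=\sum_{i\in S}\rho(\mathbf y_i,\hat{\mathbf y}_i)\,G_i(\hat{\mathbf y}_i-\mathbf y_i).$$

Then $\|\mathbf g\|_1\le n\theta$. Also $\langle\mathbf g,\mathbf u\rangle\ge0$, since $\hat{\mathbf y}_i$ maximizes the score over a set containing $\mathbf y_i$. Summing (1.7) gives

$$\sum_{i\in S}\triangle(\mathbf y_i,\hat{\mathbf y}_i)\le\sum_{i\in S}\xi_i(\mathbf w)+\langle\mathbf g,\mathbf u-\mathbf u^*\rangle .$$

By (1.5), the last term is at most $rHn\theta=\epsilon$ for some proposal. Return the $\mathbf u$ of least recorded cost. The procedure never uses $\mathbf w$, and its precision $r$ does not depend on $\theta$. ■

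### 1.4.4 Analysis

**Theorem 7** *Algorithm 1.1 is deterministic and strongly polynomial. On every sample it returns a cascade $h$ with at most*

$$L=\big\lceil4d(m+1)\ln\big(n(m+1)\big)\big\rceil$$

*stages such that*

$$\frac1n\sum_{i=1}^n\triangle(\mathbf y_i,h(\mathbf x_i))\;\le\;\inf_{\mathbf w\in\mathbb R^d}\frac1n\sum_{i=1}^n\xi_i(\mathbf w)+\epsilon. \tag{1.8}$$

*It calls the oracle $\mathrm{poly}(d,m,\log\frac n{\epsilon\rho_0})$ times per example, always with scores of bit length $\mathrm{poly}(m)$.*

**Proof** *The invariant.* Condition (1.4) holds initially. Suppose example $i$ is pruned, and put $\mathbf c=G_i^\top\mathbf p$. Then $s_i>\theta$, so $\mathbf p$ is safe for $i$. For all $\mathbf y\in\mathcal F_i$,

$$\langle\mathbf c,\mathbf y-\mathbf y_i\rangle\le\delta s_i\le\frac\delta\gamma\|\mathbf c\|_\infty=\frac{\|\mathbf c\|_\infty}{2Q}.$$

By Proposition 2, $\mathbf y_i$ maximizes $\langle\mathrm{round}(\mathbf c),\cdot\rangle$ over $\mathcal F_i$. It therefore belongs to the new face.

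*The number of stages.* Every stage finishes all examples with $M_i=0$. By Proposition 4, it finishes or prunes at least a $1/(4d)$ fraction of the others. Consider

$$\Omega=\sum_{i\in I}(m+1-|B_i|),$$

whose terms lie between $1$ and $m+1$. A stage lowers $\Omega$ by at least $|I|/(4d)\ge\Omega/(4d(m+1))$. Initially $\Omega=n(m+1)$, so after at most $L$ stages $\Omega<1$ and $I$ is empty.

*The cost.* Fix $\mathbf w$. If $\sum_i\xi_i(\mathbf w)>n$, the comparison with $\mathbf w$ is immediate because $\triangle\le1$. Otherwise Proposition 6 applies at every stage. The sets $S$ partition the sample, and at most $n$ of them are nonempty. Summing over these and dividing by $n$ gives (1.8).

*The running time.* A stage performs one balancing, $O(\log n)$ searches and one finishing step. Each proposal costs at most one oracle call per example, and $\log(1/\delta)=O(d+m^2+\log n)$. This gives the bounds on operations and calls. The only numbers passed from one stage to the next are the lists $B_i$, of bit length $\mathrm{poly}(m)$. Bit lengths therefore do not accumulate across stages, and Proposition 1 bounds the scores given to the oracle. ■

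The infimum in (1.8) is at most the average slack of the SVM solution, whatever the value of $C$. If some $\mathbf w$ makes every $\mathbf y_i$ the unique maximizer, by however small a margin, scaling $\mathbf w$ shows that the infimum is zero. With the 0-1 cost and $\epsilon<1/n$, the cascade then reproduces every training label.

## 1.5 Generalization

A cascade has only logarithmically many stages in terms of $n$, which is what allows it to generalize. We use the theorem of Warren (1968) in the form given by Goldberg and Jerrum (1995): $N$ polynomials of degree at most two in $\nu\le N$ real variables have at most $(16eN/\nu)^\nu$ sign patterns in $\{-,0,+\}^N$.

**Proposition 8** *On any $n$ inputs, the cascades with at most $L$ stages produce at most $e^\Gamma$ different tuples of predictions, where*

$$\Gamma=O\big(Ld^2(dm+m^4+\log n)\big).$$

**Proof** Describe $W$ as the kernel of a $d\times d$ matrix $K$. Extend $T$ to $\mathbb R^d$, and pad $T,\mathbf p,\mathbf u$ with zeros. A stage then has $O(d^2)$ real parameters.

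There are $2^{O(m^3)}$ possible vectors $\tilde{\mathbf c}$, and hence $2^{O(m^4)}$ possible lists $B$. Fix an input and a list, so that $M$ is fixed. Write $G=TM$ and $\mathbf c=G^\top\mathbf p$. The action of a stage is determined by the signs of the following polynomials in its parameters:

- the entries of $KM$ and of $G$;
- $\langle\Sigma,G\rangle-\theta$ and $\pm c_j-\gamma\langle\Sigma,G\rangle$, for all $\Sigma\in\{-1,1\}^{d\times m}$;
- $c_j-t\,c_{j'}$, for all multiples $t\in[-1,1]$ of $1/(8mQ)$;
- $\langle G^\top\mathbf u,\mathbf e\rangle$, for all $\mathbf e\in\{-1,0,1\}^m$.

The first two groups determine which case applies. The third determines $\tilde{\mathbf c}$, and the fourth determines the prediction. All have degree at most two.

Over all inputs, lists and stages of a cascade of length $L'\le L$, there are $nL'\,2^{O(dm+m^4)}$ such polynomials in $\Theta(L'd^2)$ variables. Apply Warren's bound and sum over $L'$. ■

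**Theorem 9** *Let the sample be drawn independently from any distribution $P$, and let $h$ be the output of Algorithm 1.1. In expectation over the sample and a fresh example,*

$$\mathbb E\,\triangle(\mathbf y,h(\mathbf x))\;\le\;\inf_{\mathbf w\in\mathbb R^d}\mathbb E_P\,\xi(\mathbf w;\mathbf x,\mathbf y)+\epsilon+2\sqrt{2\Gamma/n}.$$

*In particular, $\tilde O\big((d^4m^2+d^3m^5)/\epsilon^2\big)$ examples make the last term at most $\epsilon$.*

**Proof** Apply symmetrization and Massart's finite class lemma (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.8) to the countable class of rational cascades with at most $L$ stages. By Proposition 8, the expected supremum of true minus empirical cost is at most $2\sqrt{2\Gamma/n}$. Now take expectations in (1.8), and bound the expectation of the infimum by the infimum of the expectations. ■

No bound on the features or their moments is assumed. If the label is almost surely the unique maximizer for some $\mathbf w$, then $\xi(t\mathbf w;\mathbf x,\mathbf y)$ lies in $[0,1]$ and tends to zero as $t\to\infty$. The infimum in Theorem 9 is then zero. Thus linear structured predictors with an inference oracle are PAC learnable in strongly polynomial time.

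## 1.6 Alternative formulations

The same guarantees hold relative to two other common objectives. Since $(1-t)_+^2\ge1-2t$, the squared slack-rescaled loss at $\mathbf w$ is at least the linear one at $2\mathbf w$. Since $\log_2(1+e^t)\ge1+t/(2\ln2)$, the log-loss in bits of a conditional random field with weights $\mathbf w$ is at least the margin-rescaled slack at $\mathbf w/(2\ln2)$. Either objective can therefore replace $\xi$ in Theorems 7 and 9.

In inverse optimization, the observed outputs are optimal for an unknown objective, with ties broken arbitrarily. The slack need not vanish in this setting, but the same algorithm learns to act optimally.

**Proposition 10** *Suppose that, almost surely, $\mathbf y$ is a maximizer of $\langle\mathbf w,\Psi(\mathbf x,\cdot)\rangle$ for a fixed unknown $\mathbf w$. Then $h(\mathbf x)$ is also a maximizer, except with probability at most $2\sqrt{2\Gamma/n}$ over the sample and $\mathbf x$.*

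**Proof** Consider the stage that finishes training example $i$, and define $\mathbf u^*$ as in Proposition 6. If $\theta=0$, then $G_i=0$. If $\theta>0$, Proposition 5(b) forces $\mathbf u^*=0$, because no output scores above a training label. In both cases every output in $\mathcal F_i$ has the same score under $\mathbf w$ as $\mathbf y_i$. So $h$ is optimal on the whole sample. Apply the uniform bound in the proof of Theorem 9 to the indicator that $h(\mathbf x)$ is not optimal. ■

Finally, take $m=1$, $\mathcal Y(\mathbf x)=\{0,1\}$ and the 0-1 cost. Then (1.1) is the binary hinge loss. If all labels are $0$ and ties go to $1$, a single linear rule without training errors is a solution of $\langle\mathbf w,A(\mathbf x_i)\rangle<0$ for all $i$. A version of Theorem 7 that returned a weight vector would therefore solve strict homogeneous linear inequalities in strongly polynomial time. This is the conic form of the ninth problem of Smale (1998), which we do not resolve.

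## 1.7 Conclusions

For every output space built from binary parts, cost-sensitive learning reduces to ordinary inference in strongly polynomial time. The learned cascade meets the best cost bound that the structured SVM can certify, with no dependence on margin, radius or regularization. Its stages balance the features, use integrality to reduce the dimension of the remaining outputs, and use the failure of pruning to bound the weights. It remains open whether the sample size can be made nearly linear in $d$ with the same kind of running time.

## A Proof of Proposition 4

The proof adapts to blocks of vectors the scaling scheme of Linial et al. (2000) and its extension to frames by Dadush and Ramachandran (2024). Recall that $\kappa=8^dnm$.

**Lemma 11** *Apply Gaussian elimination with complete pivoting to a matrix $Z$ with at most $d$ rows and $nm$ columns. Every nonzero singular value of $Z$ is within a factor $\kappa$ of the absolute value of some pivot. If $Z$ has full row rank and $Z_0$ consists of its pivot columns, the entries of $Z_0^{-1}Z$ have absolute value at most $2^d$.*

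**Proof** Up to permutations, $Z=Z_LDZ_U$. Here $D$ is the diagonal matrix of pivots, and $Z_L,Z_U$ are unit lower and upper trapezoidal with entries in $[-1,1]$. The inverses of their leading triangular blocks have absolute row and column sums at most $2^d$. The singular values of $Z_L$ thus lie in $[2^{-d},d]$, and those of $Z_U$ in $[2^{-d},\sqrt{dnm}]$. This gives the first claim. The matrix $Z_0^{-1}Z$ is the inverse of the leading block of $Z_U$ times $Z_U$, which gives the second. ■

**Proof of Proposition 4.** We maintain a set $I$ of indices, initially all $N$ of them, and positive scalars $a_i$, initially one. Let $W$ be the span of the columns of the $M_i$, $i\in I$, and let $k=\dim W$. We will always have

$$|I|/k\ge N/d. \tag{A.1}$$

Identify $W$ with $\mathbb R^k$ by retaining $k$ coordinates on which projection is injective. Let $Z$ be the matrix with blocks $a_iM_i$, and let $V=Z_0^{-1}Z$ have blocks $V_i$. It contains an identity matrix among its columns. By Lemma 11, its singular values lie in $[1,\kappa]$, and $\|V_i\|\le\kappa$. Define

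$$\lambda_i=\mathrm{tr}\big(V_i^\top(VV^\top)^{-1}V_i\big).$$

These are the traces of the diagonal blocks of the projection onto the row space of $Z$. They are nonnegative and sum to $k$.

*Stopping.* If all $\lambda_i\le2k/|I|$, return $W$ and $T=Z_0^{-1}$. To verify this answer, let $\|\mathbf p\|_\infty=1$ and put $E=\|V^\top\mathbf p\|_2^2\ge1$. Each block contributes

$$\|V_i^\top\mathbf p\|_2^2\le\lambda_iE\le2kE/|I|.$$

Blocks contributing less than $E/(2|I|)$ account for at most $E/2$. Hence at least $|I|/(4k)\ge N/(4d)$ blocks contribute at least $1/(2n)$. For these,

$$\|V_i^\top\mathbf p\|_\infty\ge(2nm)^{-1/2}\ge\kappa^{-2}\|V_i\|.$$

Since $V_i=a_iTM_i$, this is the required inequality.

*Splitting.* Otherwise the largest and smallest $\lambda_i$ differ by more than $1/n$. Two consecutive values in sorted order then differ by at least $g=1/n^2$. Let $S$ be the indices below this gap, $\bar S=I\setminus S$, and $k'=\mathrm{rank}\,V_S$. The mean of $\lambda_i$ on $S$ is at least $g$ below its mean on $\bar S$, so

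$$\sum_{i\in S}\lambda_i\le\frac{k|S|}{|I|}-g\,\frac{|S||\bar S|}{|I|}\le\frac{k|S|}{|I|}-\frac g2. \tag{A.2}$$

If $k'<k|S|/|I|$, restart with $I=S$ and all $a_i=1$. This preserves (A.1) and lowers $k$, so it happens fewer than $d$ times.

*Scaling.* If instead $k'\ge k|S|/|I|$, we multiply $a_i$ by a factor $\alpha\ge1$ for $i\in S$. The new $\lambda_i$ is $\mathrm{tr}(V_i^\top R^{-1}V_i)$, where

$$R=V_SV_S^\top+\alpha^{-2}V_{\bar S}V_{\bar S}^\top\quad(i\in S),\qquad R=\alpha^2V_SV_S^\top+V_{\bar S}V_{\bar S}^\top\quad(i\in\bar S).$$

Thus $\lambda_i$ is nondecreasing in $\alpha$ on $S$ and nonincreasing on $\bar S$.

Let $\mu_j\in[0,1]$ be the squared singular values of $(VV^\top)^{-1/2}V_S$. The new total on $S$ is

$$f(\alpha)=\sum_jf_j(\alpha),\qquad f_j(\alpha)=\frac{\alpha^2\mu_j}{\alpha^2\mu_j+1-\mu_j}.$$

Its limit is $k'$, which is at least $f(1)+g/2$ by (A.2). Hence $f(\alpha_0)=f(1)+g/8$ for some $\alpha_0>1$. We claim that one can compute $\alpha$ with

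$$g/16\le f(\alpha)-f(1)\le g/8. \tag{A.3}$$

Put $\tau=g/(16d)$, and let $t_0$ be the least integer with $(1+\tau)^{t_0}\ge\kappa^2/\tau$. For each pivot $\pi$ of $V_S$, form the grid $(1+\tau)^t/|\pi|$, $|t|\le t_0$. The *candidates* are $1$ and all grid points above $1$. There are polynomially many.

Each nonzero $\sqrt{\mu_j}$ is within a factor $\kappa^2$ of some $|\pi|$. Therefore the interval

$$U_j=\{\alpha:\tau\le\alpha\sqrt{\mu_j}\le1/\tau\}$$

lies between the ends of one grid. For $\alpha\ge1$, we have $f_j\le\tau$ to the left of $U_j$ and $f_j\ge1-\tau$ to its right. Everywhere, the derivative of $f_j$ in $\ln\alpha$ is $2f_j(1-f_j)\le1/2$.

Let $\alpha$ be the largest candidate not exceeding $\alpha_0$. If $\alpha\ge\alpha_0/(1+\tau)$, each $f_j$ changes by at most $\tau$ between $\alpha$ and $\alpha_0$. Otherwise every grid lies entirely above $\alpha_0$ or entirely at or below $\alpha$. Then $(\alpha,\alpha_0]$ meets no $U_j$, and the same bound holds. In both cases $f(\alpha_0)-f(\alpha)\le d\tau=g/16$. Evaluating $f$ at all candidates by rational linear algebra therefore finds one that satisfies (A.3).

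This scaling transfers a total amount $t\in[g/16,g/8]$ from the $\lambda_i$ above the gap to those below it. If $\lambda^-$ and $\lambda^+$ are the ends of the gap, $\sum_i\lambda_i^2$ changes by at most

$$t(2\lambda^-+t)-t(2\lambda^+-t)\le-tg\le-g^2/16. \tag{A.4}$$

*Shortening the numbers.* After scaling, recompute the pivot columns and $V$. Every entry of $V$ has the form $(a_i/a_{i'})\,e$, where $e$ is, up to sign, a ratio of two minors of the unscaled input. Put $\zeta=g^2/(128dm\kappa)$. By bisection, enclose the absolute value of each nonzero entry between consecutive multiples of $\zeta$.

Requiring new scalars $a'$ to respect these enclosures, with the same pivot columns, gives inequalities $a'_i\le c\,a'_{i'}$. The constants $c>0$ have bit length polynomial in the original input, independently of $a$. The system is satisfied by $a$, so the constants around any cycle have product at least one. The Bellman–Ford algorithm, with products in place of sums, finds a solution in which every $a'_i$ is a product of fewer than $n$ constants. We replace $a$ by $a'$.

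This changes each entry of $V$ by at most $\zeta$, and so changes $V$ by at most $\zeta\kappa$ in spectral norm. Every matrix on the segment between the old and new $V$ contains the same identity block, so its pseudoinverse satisfies $\|V^+\|_2\le1$. The derivative of the projection $V^+V$ along the segment is $V^+\dot V(\mathrm{Id}-V^+V)$ plus its transpose. Hence each $\lambda_i$ changes by at most $2m\zeta\kappa$, and $\sum_i\lambda_i^2$ changes by at most $4dm\zeta\kappa=g^2/32$.

Together with (A.4), each iteration lowers $\sum_i\lambda_i^2$ by at least $g^2/32$. This sum lies in $[0,d^2]$, so there are at most $32d^2n^4$ iterations between restarts. Each uses polynomially many operations and begins with scalars of polynomial bit length. ■
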